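# Second-order data rate bounds for linear systems with constant parametric uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noise-free autoregressive plant whose constant coefficients lie in known intervals. It is controlled over a digital channel by an arbitrary causal encoder and controller. At rate $R$, a known plant $a$ has a best decay factor $\rho(a)$. We ask how many bits beyond $kR$ must be sent by time $k$ if one scheme is to attain $\rho(a)$ for every plant in the family. Suppose that no pole has modulus exactly $\rho(a)$ and that $\rho$ is positive and not constant on the family. Then $(1-o(1))\log k$ extra bits are necessary and $(3+o(1))\log k$ are sufficient, whatever the number of uncertain coefficients. The coefficient 1 is attained when the poles of modulus greater than $\rho(a)$ are one real pole or one complex pair. For every family whose product of poles is uncertain and never zero, the optimal coefficient is $1+O(1/R)$ as $R\to\infty$.

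## 1 Introduction

This paper deals with the control of an uncertain linear plant through a channel of finite data rate. For a known plant, the rate needed for stabilization is the logarithm of the product of the moduli of the unstable poles [2, 3]. The exponential version of this theorem [4] gives the best decay factor $\rho$ at a given rate $R$.

Okano and Ishii [1] asked how the limit changes when the coefficients of an autoregressive plant are only known to lie in intervals $[a_i^*-\epsilon_i,a_i^*+\epsilon_i]$. They treated zooming quantizers combined with interval prediction. For $\epsilon_n>0$ and $|a_n^*|-\epsilon_n>1$, they proved that stability requires $\epsilon_n<1$ and an average rate above

$$R_{\rm nec}=\log\frac{2\log(1-\epsilon_n)}{\log r},\qquad r=\frac{|a_n^*|-\epsilon_n}{|a_n^*|+\epsilon_n}.$$

They left general causal controllers for future work. Other bounds for uncertain plants appear in [5–8].

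Constant parameters can be learned, however, and Zhang, Nair, Evans and Wittenmark [9] showed that not knowing them need not raise the minimum rate. For general schemes, the cost of constant uncertainty must therefore be sought in the next term of the bit count. That term is our subject, and we know of no earlier bounds on it.

In universal source coding, the corresponding term is $(d/2)\log k$ for $d$ unknown parameters [10]. The closest result in control is due to Han, Kostina and Hassibi [11]. They show that order $\log k$ bits are necessary and sufficient for near-optimal regret in online linear quadratic control, with a lower bound proportional to the product of the state and input dimensions. Both results suggest a charge for each unknown parameter. Sending each coefficient to accuracy $1/k$ would incur such a charge.

We show that the coefficient of $\log k$ in our problem does not grow with the number of parameters. Let the plant be noise-free, let no pole lie on the circle of radius $\rho(a)>0$, and let $\rho$ vary over the family. Let $\gamma$ be the least coefficient for which $kR+(\gamma+o(1))\log k$ bits by time $k$ allow every plant to decay as $\rho(a)^k$. We prove

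$$1\le\gamma\le\min\{3,\;1+C_m\alpha/R\}.$$

Here $m$ is the number of poles outside that circle, $\alpha$ measures the spread of their moduli, and $C_m$ depends only on $m$. The lower bound is the cost of learning $\rho(a)$, which is determined by the product of these poles. When $\alpha=0$, all remaining uncertainty costs $o(\log k)$ bits.

The upper bounds rest on two ideas. First, the encoder can select the input from a fixed tree of sequences that serves all plants at once. We use a random tree code, as in [12], together with a standard estimate for critical branching processes [13]. Second, raising the poles to a high power, as in Graeffe's method, makes their product dominate the other coefficients of the characteristic polynomial. We combine this with a noise-shaping recursion (cf. [14]) and with input pulses made insensitive to model error by repeated zeros (cf. [15]).

Section 2 states the problem, and Section 3 proves the lower bound. Section 4 reduces controller design to an expansion problem, which is solved in two ways in Sections 5 and 6. Section 7 discusses tightness, and Section 8 concludes.

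Logarithms are to base 2. The letters $C$ and $c$ denote positive constants that depend only on the family and on $R$, unless stated otherwise.

## 2 Problem Formulation

As in [1], the plant is

$$y_{k+1}=a_1y_k+\dots+a_ny_{k-n+1}+u_k,\qquad a\in\mathcal A:=\prod_{i=1}^n[a_i^*-\epsilon_i,a_i^*+\epsilon_i],\tag{1}$$

where $a$ is constant. With $x_k=(y_k,\dots,y_{k-n+1})^{\top}$, we write $x_{k+1}=Ax_k+bu_k$. The pair $(A,b)$ is controllable, and we assume $\|x_0\|\le1$.

A *scheme* consists of alphabet sizes $N_k$ fixed in advance, an encoder and a controller. The encoder chooses $s_k\in\{1,\dots,N_k\}$ as an arbitrary function of $y_0,\dots,y_k$. The controller chooses $u_k$ as an arbitrary function of $s_0,\dots,s_k$. Neither is given $a$. The number of bits sent by time $k$ is $B_k=\sum_{i\le k}\log N_i$.

Fix $R>0$, and order the poles so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. If $a\ne0$, there is a unique $\rho=\rho(a)>0$ with

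$$\sum_{i=1}^n\max\{0,\log(|\lambda_i|/\rho)\}=R,$$

and it depends continuously on $a$. This is the infimal decay factor at rate $R$ when $a$ is known [4].

**Assumption 1.** For every $a\in\mathcal A$, we have $a\neq0$, and no pole has modulus $\rho(a)$.

We call a pole *fast* if its modulus exceeds $\rho(a)$. Since $\mathcal A$ is connected, the number $m\ge1$ of fast poles is constant, and

$$|\lambda_1\cdots\lambda_m|=2^R\rho^m.\tag{2}$$

**Remark 1.** Stable poles are allowed. Assumption 1 holds with $m=n$ and $\rho=(2^{-R}|a_n|)^{1/n}$ in two common cases. One is when $|a_n^*|>\epsilon_n$ and $R$ is large. The other is when all poles of all plants lie outside the closed unit disc and $2^R\ge|a_n^*|+\epsilon_n$.

A scheme is *universal* if there is an $M$ such that

$$|y_k|\le M\rho(a)^k\quad\text{for all }k\ge0,\ a\in\mathcal A,\ \|x_0\|\le1.$$

Its *redundancy* is $D_k=\max_{j\le k}(B_j-jR)$. We study

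$$\gamma:=\inf\ \limsup_{k\to\infty}\frac{D_k}{\log k},$$

where the infimum is over universal schemes.

The following elementary lemma is used throughout.

**Lemma 1.** If a $d\times d$ matrix $Y$ has spectral radius at most $r$ and $\|Y\|\le C_0r$, then $\|Y^t\|\le C'(t+1)^{d-1}r^t$ for $t\ge0$, where $C'$ depends only on $d$ and $C_0$.

*Proof.* Write the Schur form as a diagonal matrix plus a strictly triangular one, and expand the power. Products with $d$ or more strictly triangular factors vanish. ∎

Let $P$ be the spectral projection of $A$ for the fast poles. It is continuous in $a$. Let $A_f$ and $A_s$ be the restrictions of $A$ to the range and the kernel of $P$. By compactness and Lemma 1, there is a $\mu<1$ such that, uniformly in $a$,

$$\|(\rho A_f^{-1})^t\|\le C\mu^t,\qquad\|(A_s/\rho)^t\|\le C\mu^t.\tag{3}$$

## 3 Minimum Redundancy

Our first result is a necessary condition.

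**Theorem 1.** Let Assumption 1 hold, and suppose that $\rho$ is not constant on $\mathcal A$. Then every universal scheme satisfies

$$D_k\ge\log k-\log\log k-C\qquad(k\ge2),$$

where $C$ may depend on $M$. This holds even if the encoder is given $a$ and $x_0$.

In particular, no scheme with a constant alphabet of $2^R$ symbols is universal. The reason is that the size of the inputs reveals $\rho(a)$, so plants with different decay factors can share few symbol sequences.

*Proof.* Universality and (1) give $\|x_i\|\le C\rho^i$ and $|u_i|\le C\rho^i$.

For a given plant, restrict $x_0$ to the unit ball of the range of $P$, and normalize volume so that this ball has volume 1. Volume means outer measure. Once the word $(s_0,\dots,s_{j-1})$ is fixed, $Px_j$ equals $A_f^jx_0$ plus a constant vector. By (2), the initial states that produce this word and satisfy $\|Px_j\|\le\eta\rho^j$ have volume at most

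$$\eta^m2^{-jR}.\tag{4}$$

We may assume that $k$ is large and $D_k\le\log k$. By continuity, there are $Q\ge ck/\log k$ plants in $\mathcal A$ whose decay factors satisfy $\rho_l/\rho_{l-1}=k^{6/k}$ for $l=2,\dots,Q$. Call an initial state of plant $l$ *old* if its word $(s_0,\dots,s_{k-1})$ is also produced by a plant of smaller index.

For an old state, $|u_i|\le C\rho_{l-1}^i$ for all $i<k$. Put $j=\lfloor k/2\rfloor$. We have

$$Px_j=A_f^{j-k}Px_k-\sum_{i=j}^{k-1}A_f^{j-i-1}Pb\,u_i,$$

so (3) gives

$$\|Px_j\|\le C\rho_l^j\big(\mu^{k-j}+(\rho_{l-1}/\rho_l)^j\big)\le Ck^{-2}\rho_l^j.$$

There are at most $k2^{jR}$ words of length $j$. By (4), the old states have volume at most $Ck^{1-2m}\le1/2$.

By (4) again, each word of length $k$ accounts for volume at most $C2^{-kR}$. Thus every plant $l$ produces at least $c2^{kR}$ words that no plant of smaller index produces. Hence $2^{B_k}\ge cQ2^{kR}$, which proves the bound. ∎

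## 4 Reduction to an Expansion Problem

This section provides two lemmas that both controllers use.

Let $\chi(z)=\prod_{i\le m}(z-1/\lambda_i)$, which is a real polynomial, and let $\mathcal R=\mathbb R[z]/(\chi)$. We identify $\mathcal R$ with the polynomials of degree less than $m$, and so with Euclidean $\mathbb R^m$. Then $\|gg'\|\le C\|g\|\|g'\|$.

Put $\zeta=\rho z$. Multiplication by $\zeta$ has eigenvalues $\rho/\lambda_i$, $i\le m$, and its determinant has modulus $2^{-R}$. After increasing $\mu<1$ if necessary,

$$\|\zeta^t\|\le C\mu^t\quad(t\ge0),\qquad\|\zeta^{-1}\|\le C.$$

A *decoder* reads a binary sequence in order and outputs real numbers $u_0,u_1,\dots$. It is given no other information about the plant. We say that it *has budget* $(L_k)$, a nondecreasing sequence, if the following holds. For every $a\in\mathcal A$ and every $f\in\mathcal R$ with $\|f\|\le1$, there is a binary sequence for which at most $L_k$ bits are read before $u_k$ is output, and

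$$|u_k|\le C\rho^k,\qquad U(z):=\sum_{k\ge0}u_kz^k=f\ \text{ in }\mathcal R.\tag{5}$$

**Lemma 2.** A decoder with budget $(L_k)$ yields a universal scheme with $B_k\le L_k$.

*Proof.* Before time $k_0=3n-1$, send nothing and apply zero input, except that $u_{2n-2}=1$. The states $x_{n-1},\dots,x_{2n-2}$ span an $A$-invariant subspace. Modulo this subspace, $x_{2n-1+i}=A^ib$ for $0\le i<n$. Hence $x_{n-1},\dots,x_{3n-2}$ span $\mathbb R^n$, and the equations $y_{k+1}-u_k=a^{\top}x_k$ determine $a$. At time $k_0$ the encoder therefore knows $a$ and $x_{k_0}$, and $\|x_{k_0}\|\le C$. Shift time so that $k_0$ becomes 0.

By controllability, $g\mapsto-g(A_f^{-1})A_f^{-1}Pb$ is an isomorphism from $\mathcal R$ onto the range of $P$. Its inverse is uniformly bounded by compactness. Let $f$ be the preimage of $Px_0$. After scaling all decoder outputs by a fixed constant, we may assume $\|f\|\le1$.

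The encoder selects a binary sequence for $(a,f)$ and delivers its first $\lfloor L_k\rfloor$ bits by time $k$. The controller applies the outputs of the decoder. By (5),

$$Px_k=-\sum_{i\ge k}A_f^{k-i-1}Pb\,u_i.$$

Now (3) bounds both $Px_k$ and $(I-P)x_k$ by $C\rho^k$. ∎

The decoder must learn the scale $\rho^k$. Let $\tau_k=1/((k+2)\log^2(k+2))$, which is summable.

**Lemma 3.** There are numbers $\sigma_k=\kappa_k\rho^k$ with

$$\kappa_0=1,\qquad2^{-\tau_k}\le\kappa_{k+1}/\kappa_k\le1,\qquad\kappa_k\ge c,$$

such that, for $k\ge2$, the values $\sigma_0,\dots,\sigma_{2k}$ are determined by the first $\log k+2\log\log k+C$ bits of one binary sequence. If $\rho$ is constant on $\mathcal A$, no bits are needed.

*Proof.* The sequence is the binary expansion of $\log\rho$, whose integer part is bounded. Define $\log r_k$ by rounding $\log\rho$ down to a multiple of $2^{-\lceil\log(1/\tau_k)\rceil}$, and put $\sigma_k=r_0\cdots r_{k-1}$. If $\rho$ is constant, take $\sigma_k=\rho^k$. ∎

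Both decoders below read these bits so as to know $\sigma_0,\dots,\sigma_{2k}$ at time $k$.

## 5 Universal Controller: General Case

We now give a sufficient condition whose leading term is the same for all orders.

**Theorem 2.** Under Assumption 1, there is a universal scheme with

$$D_k\le3\log k+6\log\log k+C\qquad(k\ge2).$$

If $\rho$ is constant on $\mathcal A$, the coefficients 3 and 6 can be replaced by 2 and 4.

Apart from $\rho$, this scheme describes no parameter to the controller. For each plant, the paths of a random tree that keep the state small form a nearly critical branching process. We keep about $k^2$ such paths alive. One factor $k$ protects against extinction, and the other pays for a union bound over all plants and initial states.

*Proof.* **Step 1: The tree.** For a large integer $\ell$, let

$$\ell_k=\ell+\lceil kR+2\log(k+2)+4\log\log(k+2)\rceil,\qquad\ell_{-1}=0.$$

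Constants in this proof do not depend on $\ell$. Fix a Lipschitz, compactly supported probability density $\psi$ on $\mathbb R^m$ that is positive on the closed ball of radius 2. To each $k\ge0$ and each binary word $w$ of length $\ell_k$, attach an independent vector $G_{k,w}$ with density $\psi$. We regard it as a polynomial of degree less than $m$.

Given an infinite word $w$, with prefixes $w|\ell_k$, the decoder outputs the coefficients of

$$U(z)=\sum_k\sigma_kz^kG_{k,w|\ell_k}(z).$$

This is causal, and $|u_k|\le C\rho^k$. Together with Lemma 3, the number of bits read is as claimed. In $\mathcal R$, the partial sums are

$$S_k(w)=\sum_{j<k}\kappa_j\zeta^jG_{j,w|\ell_j}.$$

It remains to choose the vectors so that every pair $(a,f)$ has a word with $S_\infty(w)=f$.

**Step 2: A martingale.** Let $G,G_0,G_1,\dots$ be independent with density $\psi$. Let $\phi_k$ be the density of $\Xi_k=\sum_{j\ge0}\kappa_{k+j}\zeta^jG_j$. Then

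$$\phi_k(x)=\kappa_k^{-m}\,\mathbb E\,\psi\Big(\frac{x-\zeta\Xi_{k+1}}{\kappa_k}\Big)=2^R\,\mathbb E\,\phi_{k+1}\big(\zeta^{-1}(x-\kappa_kG)\big).\tag{6}$$

These densities are uniformly bounded and supported in a fixed ball. The event $\|\zeta\Xi_1\|\le1$ has probability at least $c$, because it holds when a fixed number of the first $G_j$ are small. So there is a constant $\eta>0$ with $\phi_0(f)\ge\eta$ for all $(a,f)$.

Define

$$\Phi_k(a,f)=2^{kR-\ell_{k-1}}\sum_{|w|=\ell_{k-1}}\phi_k\big(\zeta^{-k}(f-S_k(w))\big).$$

Condition on the levels of the tree below $k$. By (6), $\Phi_{k+1}$ has mean $\Phi_k$. It is a sum of independent terms in $[0,\varepsilon_k]$, where

$$\varepsilon_k=C2^{-\ell}(k+2)^{-2}\log^{-4}(k+2).$$

For a random variable $Y\in[0,\varepsilon]$ and $t>0$, convexity and $1-e^{-x}\ge x/(1+x)$ give

$$\mathbb Ee^{-tY}\le\exp\Big(-\frac{\mathbb EY}{t^{-1}+\varepsilon}\Big).$$

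Iterating over levels, we obtain, for $K>k$ and any $V\ge\sum_{k\le j<K}\varepsilon_j$,

$$\mathbb E\big[e^{-t\Phi_K}\mid\text{levels below }k\big]\le\exp\Big(-\frac{\Phi_k}{t^{-1}+V}\Big).\tag{7}$$

**Step 3: A finite net.** Fix $K\ge1$ and $J\ge K$. Consider two pairs $(a,f)$ with the same $\sigma_0,\dots,\sigma_J$. Suppose that their values of $f$, of $\rho$, and of the matrix of multiplication by $\zeta$ agree to within $\delta$. Their values of $\kappa_j$ then differ by at most $Cj\delta$ for $j\le J$.

The arguments of $\phi_K$ in the two values of $\Phi_K$ differ by at most $C^K\delta$. By the first formula in (6), the two functions $\phi_K$ are uniformly Lipschitz and differ by at most $C(K\delta+\mu^{J-K})$. Since $\Phi_K$ is $2^{KR}$ times an average, its two values differ by at most

$$C^K(\delta+\mu^{J-K})$$

for every realization of the tree.

Take $J$ to be a large constant multiple of $K$, and take $\delta=\mu^{J-K}$. There are at most $CJ^2$ possibilities for $\sigma_0,\dots,\sigma_J$. We obtain a fixed set of at most $e^{CK}$ pairs whose values of $\Phi_K$ approximate all others to within $\eta/(4(K+1)^2)$.

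**Step 4: Choice of the tree.** Put

$$k_i=2^i-1,\qquad\eta_i=\frac\eta2\Big(1+\frac1{i+1}\Big),\qquad d_i=\eta_i-\eta_{i+1}=\frac{\eta}{2(i+1)(i+2)}.$$

Suppose that the levels below $k_i$ have been fixed so that $\Phi_{k_i}\ge\eta_i$ for all $(a,f)$. This holds for $i=0$.

Draw the levels from $k_i$ to $k_{i+1}-1$ at random. In (7) we may take $V=C2^{-\ell-i}(i+1)^{-4}$. Markov's inequality with $t=d_i/(4V\eta)$ gives, for each pair,

$$\Pr\{\Phi_{k_{i+1}}<\eta_i-d_i/2\}\le e^{-td_i/2+t^2V\eta}=e^{-d_i^2/(16V\eta)}\le e^{-c2^{\ell+i}}.$$

The net for $K=k_{i+1}$ has at most $e^{C2^i}$ points and error at most $d_i/2$. If $\ell$ is large enough, independently of $i$, the union bound is less than 1. We can therefore fix these levels so that $\Phi_{k_{i+1}}\ge\eta_{i+1}$ for all pairs.

In the resulting tree, every $\Phi_{k_i}(a,f)$ is positive. Since the $\phi_k$ have bounded support, some word satisfies $\|f-S_{k_i}(w)\|\le C\mu^{k_i}$. The series $S_\infty$ converges uniformly on the compact space of infinite words. Letting $i\to\infty$, we find a word with $S_\infty(w)=f$. Lemma 2 completes the proof. ∎

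## 6 Universal Controller: Fast Poles with Close Moduli

The next result matches the leading term of Theorem 1 when the fast poles share a modulus. Define

$$\alpha=\max_{a\in\mathcal A}\log\frac{|\lambda_1|}{|\lambda_m|}.$$

**Theorem 3.** Under Assumption 1, there is a universal scheme with

$$D_k\le\Big(1+\frac{C_m\alpha}{R}\Big)\log k+C\sqrt{\log k}\,\log\log k\qquad(k\ge4),$$

where $C_m$ depends only on $m$. If $\rho$ is constant on $\mathcal A$, the summand 1 can be deleted.

We expand $f$ in powers of $\zeta^T$, with $T$ of order $\log k$. The digits have about $RT$ bits, and their range is almost independent of the plant. Applying a digit directly would require an input exponentially large in $T$. Each of its bits is therefore replaced by a short, bounded pulse applied earlier, which can be computed from a rough model.

Put $h=R/m$. We may assume $\alpha\le c_mh$, where $c_m\le1/2$ is a small constant chosen below. Otherwise Theorem 2 gives the claim. The eigenvalues of $\zeta$ have moduli between $2^{-h-\alpha}$ and $2^{-h+\alpha}$.

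Time is divided into epochs. For an epoch starting at time $K$, let $T_0=\lceil6h^{-1}\log K\rceil$. For an integer $T\in[T_0,T_0+m^m)$, write

$$W=\zeta^T,\qquad p=\lceil\sqrt T\rceil,\qquad\Lambda=\alpha T+\log T.$$

In this section, $K$ exceeds a constant depending on $\mathcal A$ and $R$, and **the constants in $O(\cdot)$ depend only on $m$**. Any constant $C$ is then $O(\Lambda)$. By Lemma 1,

$$\|\zeta^t\|\le2^{-ht+O(\Lambda)}\qquad(0\le t\le2mT).\tag{8}$$

We need two lemmas. The first is an estimate of Turán type (cf. [16]), and it allows multiple poles.

**Lemma 4.** For each $a$, one can choose $T\in[T_0,T_0+m^m)$ so that every $g\in\mathcal R$ has a representation $g=\sum_{l<m}g_lW^l$ with real coefficients $|g_l|\le2^{hTl+O(\Lambda)}\|g\|$.

*Proof.* Let $Y$ be the matrix of multiplication by $2^h\zeta$, and let $e$ represent the polynomial 1. Put

$$d_t=\det[e,Y^te,\dots,Y^{(m-1)t}e].$$

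Then $d_1=(2^h\rho)^{m(m-1)/2}\ge c$.

The number $d_t$ is a fixed linear functional of the $t$th power of $I\otimes Y\otimes\dots\otimes Y^{m-1}$. This matrix has size $m^m$, and its eigenvalues have moduli between $2^{-\alpha m^2}$ and $2^{\alpha m^2}$. By the Cayley–Hamilton theorem, the vector $(d_t,\dots,d_{t+m^m-1})$ is advanced one step by a companion matrix with these eigenvalues. Applying Lemma 1 to the inverse of that matrix gives

$$c\le d_1\le2^{O(\Lambda)}\max_{T_0\le T<T_0+m^m}|d_T|.$$

Choose a maximizing $T$. By (8), the columns defining $d_T$ have norm at most $2^{O(\Lambda)}$. Cramer's rule gives the claim. ∎

Let $\hat\chi$ be a real monic polynomial of degree $m$ whose coefficients are within $T^{-p}$ of those of $\chi$. It can be described with $O(p\log T)$ bits. Let $q_t(z)=\sum_{l<mp}q_{t,l}z^l$ be the remainder of $z^t$ on division by $\hat\chi^{\,p}$.

**Lemma 5.** For $0\le t\le(m+1)T$,

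$$\sum_l\rho^{t-l}|q_{t,l}|\le2^{-ht+O(\Lambda+p\log T)},\qquad\|\rho^tq_t-\zeta^t\|\le C^pT^{-T},$$

where the last norm is taken in $\mathcal R$.

*Proof.* Regard $\zeta$ as the indeterminate, and put $d=mp$. Then $\rho^tq_t$ is the remainder of $\zeta^t$ on division by

$$\big(\rho^m\hat\chi(\zeta/\rho)\big)^p=\prod_{r=1}^d(\zeta-\zeta_r).$$

Every root of $\hat\chi$ is within $CT^{-p/m}$ of a root of $\chi$. Hence $|\zeta_r|\le\nu:=2^{-h+\alpha+1/T}\le2^{-h/4}$.

Let $H_j$ denote the complete homogeneous symmetric polynomial of degree $j$, with $H_j=0$ for $j<0$. By Newton's interpolation formula, the remainder is

$$\sum_{l<d}H_{t-l}(\zeta_1,\dots,\zeta_{l+1})\prod_{r\le l}(\zeta-\zeta_r).$$

Its coefficients have absolute sum at most

$$\sum_{l<d}\binom tl\nu^{t-l}2^l\le\nu^t(1+2t/\nu)^d,$$

which gives the first bound.

The quotient has coefficients $H_j(\zeta_1,\dots,\zeta_d)$, with absolute sum at most $(1-\nu)^{-d}\le C^p$. Its norm in $\mathcal R$ is therefore at most $C^p$. In $\mathcal R$ we have $\hat\chi=\hat\chi-\chi$, so the divisor has norm at most $(CT^{-p})^p\le C^pT^{-T}$. ∎

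*Proof of Theorem 3.* Let $J=\lceil K^2/T\rceil$, and let the next epoch start at $K'=K+JT$. Suppose that the part of the target not accounted for by earlier epochs is $\zeta^Kf$, with $\|f\|\le1$. We show that the epoch reduces it to $\zeta^{K'}f'$, with $\|f'\|\le1$.

At time $\lceil K/2\rceil$, the decoder reads $T$ and $\hat\chi$. This takes $O(p\log T)$ bits.

**Step 1: The digits.** The epoch has digits $v_j$, $0\le j<J+m$, of the form

$$v_j=\Delta_j\sum_{i=0}^{\ell_j-1}\beta_{j,i}2^{i-1},\qquad\beta_{j,i}=\pm1,\qquad\Delta_j=\kappa_{K+jT}\,\theta_j.$$

Every real number of modulus at most $\Delta_j2^{\ell_j-1}$ is within $\Delta_j/2$ of such a value. For a large constant $C_1=C_1(m)$, we define $\theta_j$ and the integers $\ell_j$ as follows.

- For an *initial* digit, $j<m$, let $\theta_j=1$ and $\ell_j=\lceil hTj+C_1\Lambda\rceil$.
- For a *regular* digit, $m\le j<J$, determine $\theta_j\in[1,2)$ and $\ell_j$ by
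$$\theta_j2^{\ell_j}=\theta_{j-m}2^{RT+\delta_j},\qquad\delta_j=K^{-2}+\sum_{k=K+(j-m)T}^{K+jT-1}\tau_k.\tag{9}$$
- For a *final* digit, $j\ge J$, let $\theta_j=2^{hT(j-J)-C_1\Lambda}$ and $\ell_j=\lceil RT-hT(j-J)+2C_1\Lambda\rceil$.

The decoder can compute all $\theta_j$ and $\ell_j$.

Give bit $(j,i)$ the weight $\omega=\theta_j2^{i-1}$. Within digit $j$, the values of $\log\omega$ run in unit steps between endpoints that are within $O(\Lambda)$ of

$$hT\max\{j-J,0\}\quad\text{and}\quad hT\min\{j,m\}.\tag{10}$$

**Step 2: The pulses.** For a large constant $C_2=C_2(m)$, define

$$t_0=\Big\lceil\frac{C_2(\Lambda+p\log T)}h\Big\rceil,\qquad t=\Big\lceil\frac{\log\omega}h\Big\rceil+t_0,\qquad k^*=K+jT-t.$$

At time $k^*$, the decoder reads $\beta_{j,i}$ and adds

$$\beta_{j,i}\,\omega\,\sigma_{K+jT}\,z^{k^*}q_t(z)\tag{11}$$

to $U(z)$.

The constants are chosen in the order $C_1$, $C_2$, $c_m$. For large $C_2$, (10) gives $t\ge0$. For small $c_m$ and large $K$, we have $t\le(m+1)T$, and the errors $O(\Lambda)$ in (10) are less than $hT$. In particular $k^*\ge(K+jT)/2$, so the decoder knows everything in (11) at time $k^*$.

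By Lemma 5, the contribution of (11) to any $|u_k|/\rho^k$ is at most

$$\omega2^{-ht+O(\Lambda+p\log T)}\le2^{-ht_0+O(\Lambda+p\log T)}\le T^{-2}$$

for large $C_2$. Each pulse lasts at most $mp\le T$ steps, so at most $CT$ pulses of the epoch act at any one time. The epoch therefore contributes at most $C/T$ to $|u_k|/\rho^k$.

In $\mathcal R$, the pulse (11) equals $\beta_{j,i}\omega\kappa_{K+jT}\zeta^{k^*}\rho^tq_t$. By Lemmas 4 and 5, the pulses of digit $j$ add up to

$$\zeta^K\big(v_jW^j+W^{j+1}\xi_j\big),\qquad\xi_j=\sum_{l<m}\xi_{j,l}W^l,\qquad|\xi_{j,l}|\le C^TT^{-T}.\tag{12}$$

Here the weights, the factors $\zeta^{-t-T}$ and the change of basis together cost at most a factor $C^T$. The encoder knows $\xi_j$ once it has chosen $v_j$.

**Step 3: Choice of the digits.** Let $w_i=(\rho/\lambda_i)^T$, and put

$$\pi(w)=\prod_{i\le m}(1-w/w_i)=\sum_{l=0}^m\pi_lw^l.$$

Then $\pi(W)=0$ and $\pi_0=1$. Since $|w_i|\le2^{-hT/2}\le K^{-3}$, we have

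$$|\pi_m|=2^{RT},\qquad\sum_{l<m}|\pi_l|\le2^m2^{RT}K^{-3},\qquad|\pi_l|\le2^{hTl+O(\Lambda)}.\tag{13}$$

Write $f=\sum_{l<m}f_lW^l$ by Lemma 4, with $f_l=0$ for $l\ge m$. For $j=0,1,\dots$, define

$$\bar v_j=f_j-\sum_{l=1}^m\big(\pi_le_{j-l}+\xi_{j-l,\,l-1}\big).$$

For $j<J+m$, let $v_j$ be a digit value nearest to $\bar v_j$. Put $e_j=\bar v_j-v_j$ for $0\le j<J$, and $e_j=0$ otherwise. Outside $0\le j<J+m$, put $v_j=0$ and $\xi_j=0$.

We check by induction that $|\bar v_j|\le\Delta_j2^{\ell_j-1}$ for $j<J+m$. This implies $|e_j|\le\Delta_j/2\le1$ for $j<J$.

- For an initial digit, Lemma 4 and (13) give $|\bar v_j|\le2^{hTj+O(\Lambda)}$. This is within range for large $C_1$.
- For a regular digit, (12), (13) and $\Delta_{j-m}\ge c$ give
$$|\bar v_j|\le\tfrac12\Delta_{j-m}2^{RT}(1+CK^{-3}).$$
By (9) and Lemma 3, $\Delta_j2^{\ell_j}\ge\Delta_{j-m}2^{RT+K^{-2}}$, which suffices for large $K$.
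- For a final digit, $|\bar v_j|\le C2^{RT}$, while the range is at least $c2^{RT+C_1\Lambda}$.

Multiply the definition of $\bar v_j$ by $W^j$, sum over $j$, and use $\pi(W)=0$. We obtain

$$f-\sum_j\big(v_jW^j+W^{j+1}\xi_j\big)=W^Jf',\qquad f'=\sum_{l=0}^{2m-1}(\bar v_{J+l}-v_{J+l})W^l.$$

By (8), the terms with $l<m$ have norm at most $2^{-C_1\Lambda+O(\Lambda)}$. By (12), the others have norm at most $C^TT^{-T}$. Thus $\|f'\|\le1$ for large $C_1$ and $K$, as required.

**Step 4: The bit count.** Call $K+jT-h^{-1}\log\omega$ the *nominal time* of a bit. A bit read by time $k$ has nominal time at most $\bar k=k+t_0+1$.

By (10), the nominal times of digit $j$ have spacing $1/h$. Their endpoints are within $O(\Lambda)/h<T$ of those of

$$I_j=\big[K+T\max\{j-m,0\},\ K+T\min\{j,J\}\big].$$

These intervals cover $[K,K']$ exactly $m$ times, apart from endpoints. Digit $j$ has at most $h\,|I_j\cap[0,\bar k]|+O(\Lambda)$ bits with nominal time at most $\bar k$.

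We use this estimate for the $2m$ initial and final digits, and for the at most $m+2$ regular digits whose intervals come within distance $T$ of $\bar k$. Later regular digits contribute nothing. The earlier ones form a run $m\le j\le j_1$, on which (9) telescopes:

$$\sum_{j=m}^{j_1}\ell_j\le(j_1-m+1)RT+m+\sum_j\delta_j\le\sum_{j=m}^{j_1}h|I_j|+C.$$

We also have $R(t_0+1)=O(\Lambda+p\log T)$. Including the description of $T$ and $\hat\chi$, the epoch has therefore used at most

$$R\,\big|[K,K']\cap[0,k]\big|+O(\alpha T+p\log T)\tag{14}$$

bits by time $k$. It has used none unless $K\le2k$.

**Step 5: Joining the epochs.** Start the first epoch at a large constant time $K_1$. At time 0, the decoder reads a bounded number of bits and adds to $U$ a polynomial $\hat f$ of degree less than $m$. It is chosen so close to the original target $f$ that $\|\zeta^{-K_1}(f-\hat f)\|\le1$.

Since $K'\ge K^2$, the values of $T$ grow geometrically. The contributions $C/T$ from Step 2 are thus summable, and $|u_k|\le C\rho^k$. The residuals $\zeta^Kf$ tend to zero, so (5) holds.

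Finally, $T\le7h^{-1}\log K$, and the sum of $\log K$ over epochs with $K\le2k$ is at most $2\log(2k)$. Summing (14) gives at most

$$kR+O(\alpha/h)\log k+C\sqrt{\log k}\,\log\log k$$

bits. Adding the bits of Lemma 3 and applying Lemma 2 completes the proof. ∎

## 7 Tightness of the Bounds

Theorems 1–3 combine as follows.

**Corollary 1.**

(i) If Assumption 1 holds and $\rho$ is not constant, then $1\le\gamma\le\min\{3,1+C_m\alpha/R\}$.

(ii) Under the same hypotheses, $\gamma=1$ if the fast poles of every plant share a modulus. This includes one real fast pole and one complex pair, at any plant order.

(iii) If $0<\epsilon_n<|a_n^*|$, then these hypotheses hold for all large $R$, and $\gamma=1+O(1/R)$ as $R\to\infty$. The implied constant depends on $\mathcal A$.

*Proof.* Parts (i) and (ii) are immediate. For (iii), Remark 1 gives $m=n$ and a nonconstant $\rho$ for large $R$, and then $\alpha$ does not depend on $R$. ∎

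The logarithmic term is caused by the uncertainty, as the following comparison shows.

**Remark 2.** If the plant is known, satisfies Assumption 1 and has simple fast poles, then bounded redundancy is possible. Choose real coordinates in $\mathcal R$ in which $\zeta$ is block diagonal, each block being $\rho/|\lambda_i|$ times an orthogonal matrix. Obtain $f^{(k)}$ by truncating the $i$th coordinate of $f$ to $\lceil k\log(|\lambda_i|/\rho)\rceil$ binary places, and put $f^{(-1)}=0$. Then $g_k=\zeta^{-k}(f^{(k)}-f^{(k-1)})$ is bounded. The series $U=\sum_k\rho^kz^kg_k(z)$ satisfies (5) with budget $kR+C$.

We next compare with [1]. Suppose that all poles of all plants lie outside the closed unit disc. For every $R>\log(|a_n^*|+\epsilon_n)$, Remark 1 gives $\max_a\rho(a)<1$. Theorem 2 then stabilizes the whole family exponentially at average rate at most $R$, in agreement with [9]. The bounds $R>R_{\rm nec}$ and $\epsilon_n<1$ are thus specific to the class of schemes in [1].

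**Example 1.** Let $n=2$, $a_1\in[-1,1]$ and $a_2\in[-5.5,-2.5]$. Since $\epsilon_2=1.5$, no scheme in the class of [1] stabilizes this family at any rate. The poles are always complex, so $m=2$, $\alpha=0$ and $\rho(a)=(2^{-R}|a_2|)^{1/2}$. Every $R>\log5.5$ gives exponential stability.

To give each plant its own best decay factor, $kR+(1+o(1))\log k$ bits by time $k$ suffice, and the coefficient 1 cannot be lowered. If $a_2$ is known, $kR+o(\log k)$ bits suffice, although $a_1$ remains uncertain.

## 8 Conclusion

We have bounded the second-order cost of constant parametric uncertainty for noise-free autoregressive plants under arbitrary causal coding. Under Assumption 1, and when the best decay factor varies over the family, the coefficient of $\log k$ lies between 1 and 3 at every order. It equals 1 when the fast poles share a modulus. If the product of the poles is uncertain and never zero, it tends to 1 at high rates.

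We have not determined the exact coefficient when the fast poles have different moduli. The constructions also rely on exact measurements and on an encoder that plans the whole trajectory. It would be interesting to know whether the coefficient remains independent of the order in the presence of noise.
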